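\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\begin{center}
\LARGE Generic Mixing Rate and Maximum Principle for Negatively Discounted Control of Fully Actuated Diffusions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.} {\small Stochastic control with an arbitrary negative discount rate $\beta$ is studied. The drift is fully actuated at quadratic cost, the rewards are bounded, and the dynamics is periodic or superlinearly dissipative. The diffusion may be degenerate and controlled, and no concavity is assumed. We prove that, after an arbitrarily small random perturbation of the terminal reward, the law of the optimal state at the horizon $T$ almost surely forgets the initial condition at the rate $e^{\beta T/2}$, in a weak distance. A deterministic time periodic example shows that the exponent is sharp. For smooth periodic systems with additive nondegenerate noise and randomly perturbed running reward, the closed-loop Hamiltonian system on infinite horizon has a solution which mixes in total variation with the same exponent. For autonomous gradient systems of this type, without perturbation, a stationary solution satisfies the logarithmic Sobolev inequality with constant $|\beta|$. For generic rewards this gives a sufficient maximum principle among controls which approach the feedback fast enough.}

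\section{\textbf{Introduction}}

\noindent This paper deals with control problems in which the reward at time $t$ has the weight $e^{-\beta t}$ with $\beta<0$. Such weights occur in economics when the population grows faster than utility is discounted. Koopmans \cite{koop} showed that an optimal plan in the usual sense may then fail to exist. In engineering the same weights are a design tool. By a theorem of Anderson and Moore \cite{am}, the linear-quadratic regulator with the weight $e^{-\beta t}$ makes the state decay at least like $e^{\beta t/2}$. Their argument uses finiteness of the weighted cost, so it does not apply when noise keeps the state moving.\\

\noindent For controlled diffusions, the maximum principle leads to a forward-backward stochastic differential equation (FBSDE) on infinite horizon, with no given terminal condition; see Peng and Shi \cite{ps}, Yin \cite{yin} and Haadem, \O ksendal and Proske \cite{hop}. Maslowski and Veverka \cite{mv} proved a sufficient maximum principle under concavity and conditions of the form
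\begin{equation}\label{eq:mv}
\beta>2\mu+2L^2,
\end{equation}
where $\mu$ is a one-sided Lipschitz constant of the drift and $L$ is a Lipschitz constant of the diffusion. Condition \eqref{eq:mv} ensures that two states driven by the same control stay at a distance $O(e^{\beta t/2})$ in the $L^2$ norm. They remark that $\beta\le0$ is allowed for dissipative drifts, but their integrability hypothesis then requires the gradient of the reward to decay along the trajectories.

A necessary principle for dissipative systems was given by Orrieri and Veverka \cite{ov}. The ergodic case, which corresponds to $\beta=0$, was treated by Orrieri, Tessitore and Veverka \cite{otv} and by Cohen and Fedyashov \cite{cf}. Sufficient conditions for overtaking optimality are in \cite{bkts}. Below zero, Davini and Wang \cite{dw} consider first order Hamilton--Jacobi equations as $\beta\uparrow0$, and Bertucci, Lasry and Lions \cite{bll} consider a state dependent rate which changes sign. We know of no counterpart of the Anderson--Moore theorem for nonlinear systems with persistent noise.\\

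\noindent The contribution of this paper is threefold. First, for fully actuated systems, the rate $e^{\beta t/2}$ imposed by \eqref{eq:mv} turns out to be, at the level of laws, a \emph{consequence of optimality}. This holds for every $\beta<0$ and almost every reward (Theorem \ref{th:main}). The exponent does not depend on the size of the noise or on barriers in the drift, and for random terminal rewards it is sharp (Theorem \ref{th:sharp}). Secondly, for smooth periodic systems with additive noise, the closed-loop FBSDE is solvable for every $\beta<0$, and for almost every running reward it has a solution which mixes with this exponent in total variation (Theorem \ref{th:fbsde}). Thirdly, for autonomous gradient systems the exponent can be doubled. A logarithmic Sobolev inequality then takes the place of the transversality condition (Theorems \ref{th:lsi} and \ref{th:smp}).

The main tool is convexity of the value as a function of the reward. Its use for generic uniqueness of minimizers goes back to Ma\~n\'e \cite{mane}. Iturriaga and Khanin \cite{ik} and Khanin and Zhang \cite{kz} used it for uniqueness and hyperbolicity of minimizers of undiscounted random Lagrangians, with no prescribed exponent. A related theme is the bound on the entropy of optimal dynamics by a positive discount rate, due to Montrucchio and Sorger \cite{ms}. Lemma \ref{l:couple} is a coupling by drift in the manner of Wang \cite{wang}, and the existence part of Theorem \ref{th:lsi} rests on a variational theorem of Rothaus \cite{rot}.

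\noindent Section 2 sets up the problem and Section 3 gives a priori estimates. The main theorem is proved in Section 4. Sections 5 and 6 treat the FBSDE and the sufficient maximum principle. Section 7 contains two examples, and the last section applies the main theorem to a logistic equation.

\section{Formulation of the problem}

\subsection{Preliminaries}
Throughout, $\beta<0$ and $\lambda=-\beta$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of vectors and matrices, and $\|\cdot\|_\infty$ for the supremum norm. The total variation norm is $\|\nu\|_{\rm var}=\sup_{|\varphi|\le1}|\int\varphi\,d\nu|$.

To give a meaning to ``almost every reward'', we fix $\eta\in(0,1]$ and a finite or infinite sequence $c_j>0$ with $\sum_jc_j\le1$. The symbol $\theta$ stands for a family of independent parameters, uniformly distributed on $[-1,1]$. Expectation with respect to $\theta$ is denoted by $\E_\theta$, and expectation with respect to the noise by $\E$. The controller knows $\theta$.

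\subsection{Negatively discounted control problem}
Let $U$ be a compact metric space. For real numbers $s<T$, the state solves
\begin{equation}\label{eq:sde}
dX_t=\big(b(t,X_t,u_t)+v_t\big)dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_s=x\in\R^n .
\end{equation}
An admissible control consists of a filtered probability space, a $d$-dimensional Wiener process $W$ on it, and a progressive process $(u,v)$ with values in $U\times\R^n$ such that $\E\int_s^T|v_t|^2dt<\infty$. The functional to be maximized is
\begin{equation}\label{eq:I}
I_{s,T}(u,v)=\E\Big[\int_s^Te^{-\beta(t-s)}\big(f(t,X_t,u_t)-\tfrac12|v_t|^2\big)dt+e^{-\beta(T-s)}g(X_T)\Big].
\end{equation}
Its supremum is denoted by $V^T(s,x)$. A control and its state are called \emph{nearly optimal} if $I_{s,T}\ge V^T(s,x)-1$. Such controls always exist, and they include all optimal ones.

The following hypotheses are assumed for all $t\in\R$, $x,y\in\R^n$ and $u\in U$.

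\begin{description}
\item[(H1)] The functions $b,\sigma,f,g$ are Borel, and $f,g$ are bounded. The functions $b,\sigma$ are continuous in $x$, and bounded when $x$ ranges over a bounded set.
\item[(H2)] $\langle x-y,b(t,x,u)-b(t,y,u)\rangle\le\mu|x-y|^2$ for some $\mu\in\R$.
\item[(H3)] $\|\sigma(t,x,u)-\sigma(t,y,u)\|\le L|x-y|$ for some $L\ge0$.
\item[(H4)] One of the following holds.\\
(a) $b$, $\sigma$ and all rewards, including the perturbations used below, are periodic in $x$ with respect to a lattice of full rank. The state is then regarded as a point of the torus $\T^n$.\\
(b) For some $\kappa,\delta>0$, (H2) remains true after subtracting $\kappa|x-y|^{2+2\delta}$ from its right-hand side.
\end{description}

\noindent No relation between $\beta$ and $\mu,L$ is required. For fixed $T$ it is convenient to measure rewards in units of time $T$, so we put
\[
J=e^{-\lambda(T-s)}I_{s,T},\qquad \Psi(s,x)=e^{-\lambda(T-s)}V^T(s,x).
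\]
In $J$, the running reward has the weight $e^{-\lambda(T-t)}$ and $g$ has the weight one.

\section{A priori estimates}

\noindent By Krylov's theorem on equations with monotone random coefficients \cite[Theorem 3.1.1]{pr}, equation \eqref{eq:sde} has a unique continuous solution for every admissible control and every $\mathcal F_s$-measurable initial value. In this section, constants depend only on the constants in (H2)--(H4), on a bound for $\|f\|_\infty$ and, locally uniformly, on $\lambda>0$.

\begin{lemma}[Coupling]\label{l:couple}
Let $X$ be a state with control $(u,v)$ on $[r,r+1]$, and let $\xi$ be an $\mathcal F_r$-measurable random vector. There is a progressive process $w$ with $\E\int_r^{r+1}|w_t|^2dt\le C$ such that the state $X'$ with $X'_r=\xi$ and control $(u,v+w)$ satisfies $X'_{r+1}=X_{r+1}$ a.s. (modulo the lattice in case (a)).
\end{lemma}

\begin{proof}[\bf Proof:]
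Put $D=X'-X$ and $K=2\mu+L^2$. Take $w=0$ on $[r,r+\frac12]$. We first check that
\begin{equation}\label{eq:half}
\E|D_{r+1/2}|^2\le C .
\end{equation}
In case (a), shift $X$ by an $\mathcal F_r$-measurable lattice vector so that $|D_r|\le C$, and use It\^o's formula and Gronwall's lemma. In case (b), let $m(t)=\E[\,|D_t|^2\mid |D_r|\le R\,]$ with $R$ large. Under this conditioning all moments of $D_t$ are finite by (H2)--(H3). It\^o's formula and Jensen's inequality give
\[
m'\le Km-2\kappa m^{1+\delta}.
\]
This bounds $m(r+\frac12)$ independently of $m(r)$. Letting $R\to\infty$ gives \eqref{eq:half}.

On $[r+\frac12,r+1)$ take $w_t=-D_t/(r+1-t)$. This feedback preserves monotonicity of the drift, so $X'$ is well defined. The singular terms cancel in the equation for $w$, which reads
\[
-dw_t=\frac{b(t,X'_t,u_t)-b(t,X_t,u_t)}{r+1-t}\,dt+\frac{\sigma(t,X'_t,u_t)-\sigma(t,X_t,u_t)}{r+1-t}\,dW_t .
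\]
By (H2), (H3) and \eqref{eq:half}, $\E|w_t|^2\le e^{|K|}\E|w_{r+1/2}|^2\le C$. Hence $v+w$ is admissible and $\E|D_t|^2\le C(r+1-t)^2$. By continuity, $D_{r+1}=0$.
\end{proof}

\begin{lemma}[Oscillation of the value]\label{l:osc}
For all $s'\le s\le T-1$ and all $x,x'$,
\begin{equation}\label{eq:osc}
|\Psi(s',x')-\Psi(s,x)|\le C(1+\|g\|_\infty)^{1/2}e^{-\lambda(T-s)} .
\end{equation}
In particular, $\Psi(-\infty)=\lim_{s\to-\infty}\Psi(s,x)$ exists and does not depend on $x$, and the oscillation of $V^T(s,\cdot)$ is bounded uniformly in $s$ and $T$.
\end{lemma}

\begin{proof}[\bf Proof:]
For a control $(u,v)$ with state $X$, put $q(r)=\E\int_r^{r+1}|v_t|^2dt$, $r\le T-1$. A second state is said to \emph{join $X$ at time $r$} if it uses the control of Lemma \ref{l:couple} on $[r,r+1]$, and $(u,v)$ afterwards. Since $f$ is bounded and $|v+w|^2-|v|^2\le2|v||w|+|w|^2$, the part of $J$ which it earns on $[r,T]$ falls short of that of $X$ by at most
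\begin{equation}\label{eq:join}
Ce^{-\lambda(T-r)}\big(1+\sqrt{q(r)}\big).
\end{equation}
Note also that $f$ contributes at most $\lambda^{-1}\|f\|_\infty e^{-\lambda(T-r)}$ to $J$, in absolute value, before time $r$.

We claim that a nearly optimal control, with any initial time $s_0$, satisfies
\begin{equation}\label{eq:energy}
q(r)\le C(1+\|g\|_\infty),\qquad s_0\le r\le T-1 .
\end{equation}
For $r\ge T-2$, comparison with the control $(u,0)$ gives
\[
\tfrac12e^{-2\lambda}q(r)\le1+2\lambda^{-1}\|f\|_\infty+2\|g\|_\infty .
\]
For $r<T-2$, compare with the control which equals $(u,0)$ until $r+1$ and then joins $X$. It saves at least $\frac12e^{-\lambda(T-r)}q(r)$ in control cost before $r+1$, and it cannot improve $J$ by more than $e^{-\lambda(T-s_0)}\le e^{-\lambda(T-r)}$. Thus \eqref{eq:join} gives
\[
q(r)\le C\big(1+\sqrt{q(r+1)}\big).
\]
The right-hand side is sublinear, so \eqref{eq:energy} follows by backward induction.

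Now take a nearly optimal state issued from $(s',x')$, and let a state issued from $(s,x)$ join it at time $s$. By \eqref{eq:join} and \eqref{eq:energy}, $\Psi(s',x')-\Psi(s,x)$ is at most the right-hand side of \eqref{eq:osc}. Conversely, take a nearly optimal state issued from $(s,x)$, and enlarge its probability space by an independent Wiener process on $[s',s]$. A state issued from $(s',x')$ may use $v=0$ until $s$ and then join it. This gives the opposite inequality.

For $T-1<s\le T$, the function $V^T(s,\cdot)$ is bounded directly from \eqref{eq:I}.
\end{proof}

\noindent The last estimate concerns a convex $1$-Lipschitz function $\varphi:\R\to\R$. We call $p\in[-1,1]$ an \emph{$\varepsilon$-slope} of $\varphi$ at $\vartheta$ if
\[
\varphi(\vartheta+r)\ge\varphi(\vartheta)+pr-\varepsilon\qquad\text{for all }|r|\le1 .
\]

\begin{lemma}[Approximate slopes]\label{l:slope}
Put
\[
M(\vartheta)=1\vee\sup_{0<r\le1}\frac{\varphi(\vartheta+r)+\varphi(\vartheta-r)-2\varphi(\vartheta)}{2r^2}.
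\]
For every $\varepsilon>0$, any two $\varepsilon$-slopes at $\vartheta$ differ by at most $4\sqrt{\varepsilon M(\vartheta)}$. If $\vartheta$ is uniformly distributed on $[-\alpha,\alpha]$ with $0<\alpha\le1$, then the mean of $\sqrt{M(\vartheta)}$ is at most $3/\sqrt\alpha$.
\end{lemma}

\begin{proof}[\bf Proof:]
Use the definition with $r$ for one slope $p$, and with $-r$ for the other slope $p'$. This gives $p-p'\le2rM+2\varepsilon/r$ for $0<r\le1$. If $\varepsilon\le1$ and $M<\infty$, choose $r=\sqrt{\varepsilon/M}$. Otherwise the first claim is trivial.

The second derivative $\varphi''$ is a nonnegative measure of mass at most $2$. The numerator in the definition of $M$ is at most $r\varphi''([\vartheta-r,\vartheta+r])$. By the Hardy--Littlewood maximal inequality, the set $\{M>y\}$ has Lebesgue measure at most $4/y$ for $y\ge1$. With $y_0=\sqrt{2/\alpha}$, the mean of $\sqrt M$ is therefore at most
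\[
y_0+\int_{y_0}^\infty\frac{2\,dy}{\alpha y^2}=2\sqrt{2/\alpha}.\qedhere
\]
\end{proof}

\section{Stability of the optimal state}

\noindent We consider two perturbations, both of size at most $\eta$. Given Borel functions $h_j:\R^n\to[-1,1]$, the perturbed terminal reward is
\begin{equation}\label{eq:gtheta}
g_\theta=g+\eta\sum_jc_j\theta_jh_j .
\end{equation}
Given Borel functions $h_j:[0,1]\times\R^n\to[-1,1]$, the perturbed running reward is
\begin{equation}\label{eq:ftheta}
f_\theta(t,x,u)=f(t,x,u)+\eta e^{\beta(t-k)}\sum_jc_j\theta_{k,j}h_j(t-k,x),\qquad t\in[k,k+1),\ k\in\mathbb Z .
\end{equation}

\begin{theorem}[Prescribed rate of stability]\label{th:main}
Let (H1)--(H4) hold and let $\beta<0$ be arbitrary. There is a constant $C$, depending only on $\beta$, $\|f\|_\infty$, $\|g\|_\infty$ and the constants in (H2)--(H4), with the following properties.

\smallskip\noindent
{\rm(i)} Let the terminal reward be $g_\theta$, and fix $T$. There is a random variable $R(\theta)$ with $\E_\theta R\le C\eta^{-1/2}$ such that
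\begin{equation}\label{eq:main1}
\sum_jc_j^{3/2}\big|\E h_j(X_T)-\E h_j(X'_T)\big|\le R(\theta)\,e^{\beta(T-s)/2}
\end{equation}
for all $s'\le s\le T-1$, all $x,x'$, and all nearly optimal states $X,X'$ issued from $(s,x)$ and $(s',x')$.

\smallskip\noindent
{\rm(ii)} Let the running reward be $f_\theta$. Fix $s$, $T$ and an integer $k\in[s,T-1]$. There is a random variable $R_{s,k,T}(\theta)$ with $\E_\theta R_{s,k,T}\le C\eta^{-1/2}$ such that
\begin{equation}\label{eq:main2}
\sum_jc_j^{3/2}\Big|\int_0^1\big(\E h_j(t,X_{k+t})-\E h_j(t,X'_{k+t})\big)dt\Big|\le R_{s,k,T}(\theta)\,e^{\beta(k-s)/2}
\end{equation}
for all nearly optimal states $X,X'$ issued at time $s$ from arbitrary points.
\end{theorem}

\begin{proof}[\bf Proof:]
(i) Fix $j$ and all parameters except $\theta_j$. Replace the coefficient $\eta c_j\theta_j$ in \eqref{eq:gtheta} by a real variable $\vartheta$, which we display as a subscript. For each control,
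\begin{equation}\label{eq:affine}
J_{\vartheta+r}=J_\vartheta+r\,\E h_j(X_T).
\end{equation}
The set of controls does not depend on $\vartheta$. Hence $\vartheta\mapsto\Psi_\vartheta(s,x)$ is convex and $1$-Lipschitz, and so is its limit $\varphi(\vartheta)=\Psi_\vartheta(-\infty)$.

Let $\vartheta=\eta c_j\theta_j$ and $|r|\le1$. The terminal rewards corresponding to $\vartheta$ and $\vartheta+r$ are bounded by $\|g\|_\infty+2$. Put $p=\E h_j(X_T)$, and let $J$ be evaluated at the control of $X$. By Lemma \ref{l:osc}, \eqref{eq:affine} and near optimality,
\begin{align*}
\varphi(\vartheta+r)&\ge\Psi_{\vartheta+r}(s,x)-Ce^{-\lambda(T-s)}
\ge J_\vartheta+pr-Ce^{-\lambda(T-s)}\\
&\ge\varphi(\vartheta)+pr-C_1e^{-\lambda(T-s)},
\end{align*}
where $C_1=2C+1$. Thus $p$ is an $\varepsilon$-slope of $\varphi$ at $\vartheta$, with $\varepsilon=C_1e^{-\lambda(T-s)}$. Since $s'\le s$, the same is true of $\E h_j(X'_T)$. Lemma \ref{l:slope} gives
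\[
\big|\E h_j(X_T)-\E h_j(X'_T)\big|\le4\sqrt{C_1M_j(\theta)}\,e^{-\lambda(T-s)/2},
\]
where $M_j(\theta)$ is the quantity $M$ for this $\varphi$ at this $\vartheta$. It does not depend on the initial data or on the controls. It is measurable, because the value is continuous in $\theta$. By Lemma \ref{l:slope} and Fubini's theorem, $\E_\theta\sqrt{M_j}\le3(\eta c_j)^{-1/2}$. Therefore
\[
R=4\sqrt{C_1}\sum_jc_j^{3/2}\sqrt{M_j}
\]
has the required properties.

\smallskip\noindent
(ii) Let $\vartheta$ now replace $\eta c_j\theta_{k,j}$, and put $\varphi(\vartheta)=e^{\lambda(T-k)}\Psi_\vartheta(s,0)$. For each control, $e^{\lambda(T-k)}J_\vartheta$ is affine in $\vartheta$ with slope
\[
p=\int_0^1\E h_j(t,X_{k+t})\,dt\in[-1,1].
\]
So $\varphi$ is convex and $1$-Lipschitz. The running rewards needed in the definition of a slope are bounded by $\|f\|_\infty+2$. For these rewards, Lemma \ref{l:osc} gives
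\[
|e^{\lambda(T-k)}\Psi_\vartheta(s,x)-\varphi(\vartheta)|\le Ce^{-\lambda(k-s)}\qquad\text{for all }x .
\]
As in (i), every nearly optimal control yields an $\varepsilon$-slope of $\varphi$, now with $\varepsilon=C_1e^{-\lambda(k-s)}$. The rest of the argument is unchanged.
\end{proof}

\begin{remark}
For autonomous coefficients only $T-s$ matters, so all problems in (i) may be started at time $0$. Then, for almost every $\theta$, each $\E h_j(X_T)$ converges as $T\to\infty$, with error $O(e^{\beta T/2})$. The limit depends neither on the initial point nor on the choice of nearly optimal controls. On the torus, if the $h_j$ span a dense subspace of $C(\T^n)$, the left-hand side of \eqref{eq:main1} is a metric for weak convergence of laws.
\end{remark}

\section{Solution to the closed-loop FBSDE on infinite time horizon}

\noindent In this section and the next one we assume:
\begin{description}
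\item[(H5)] Case (a) of (H4) holds, $U$ is a single point, $d=n$ and $\sigma=\sigma_0\,\mathrm{Id}$ with $\sigma_0>0$. The functions $b,f,g$ are smooth, and they and all their derivatives are bounded.
\end{description}
In this section the running reward is $f_\theta$. We take smooth $h_j$ which span a dense subspace of $C([0,1]\times\T^n)$, and weights with $\sum_jc_j\|h_j\|_{C^m}<\infty$ for every $m$.

The Hamiltonian of \cite{mv} is
\[
\mathcal H=\langle b+v,y\rangle+\sigma_0\operatorname{Tr}z+f_\theta-\tfrac12|v|^2-\beta\langle x,y\rangle .
\]
It is maximal at $v=y$, so the closed-loop FBSDE reads
\begin{align}\label{eq:fbsde}
dX_t&=\big(b(t,X_t)+Y_t\big)dt+\sigma_0\,dW_t,\qquad X_0=x,\\
-dY_t&=\big(D_xb(t,X_t)^{\top}Y_t+\nabla f_\theta(t,X_t)-\beta Y_t\big)dt-Z_t\,dW_t,\qquad t\ge0 .\nonumber
\end{align}
With $\mathcal L=\frac12\sigma_0^2\Delta+b\cdot\nabla$, the Bellman equation is
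\begin{equation}\label{eq:hjb}
\partial_tV+\mathcal LV+\tfrac12|\nabla V|^2+f_\theta+\lambda V=0 .
\end{equation}
By the classical theory of semilinear parabolic equations with quadratic growth in the gradient \cite[Chapter V]{lsu}, applied between consecutive integers, it has a periodic solution on $t\le T$ with $V(T,\cdot)=g$. This solution is smooth in $x$, and continuous and piecewise smooth in $t$. For any solution with this regularity and any control, It\^o's formula gives
\begin{equation}\label{eq:verif}
I_{s,T}(v)=V(s,x)+e^{\lambda(T-s)}\E\big[g(X_T)-V(T,X_T)\big]-\frac12\E\int_s^Te^{\lambda(t-s)}|v_t-\nabla V(t,X_t)|^2dt .
\end{equation}
Hence the solution with terminal value $g$ is $V^T$, and $\nabla V^T$ is the optimal feedback. Let $P^T_{s,t}$ be the transition kernel of the optimal state on $\T^n$, and put
\[
\mathfrak d^T(s,t)=\sup_{x,y}\|P^T_{s,t}(x,\cdot)-P^T_{s,t}(y,\cdot)\|_{\rm var}.
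\]
This number is at most $2$, and it does not increase when $[s,t]$ is enlarged.

\begin{lemma}[Uniform regularity]\label{l:reg}
The function $\nabla V^T$ and each of its derivatives in $x$ are bounded uniformly in $t\le T$, $T$ and $\theta$.
\end{lemma}

\begin{proof}[\bf Proof:]
Write $V=V^T$ and $c(t)=V(t,0)$. By Lemma \ref{l:osc}, $V-c$ is uniformly bounded. For $r\le T$ and $t\in[r-2,r]$ put
\[
w=\exp\Big(\sigma_0^{-2}\Big(V-c(r)-\lambda\int_t^rc(\tau)\,d\tau\Big)\Big).
\]
Then
\[
\partial_tw+\mathcal Lw+\sigma_0^{-2}\big(f_\theta+\lambda(V-c)\big)w=0 .
\]
This is a linear equation with uniformly bounded coefficients, and $w(r,\cdot)$ is bounded above and away from zero. The maximum principle gives such bounds on all of $[r-2,r]$, and linear parabolic estimates bound $\nabla w$. Since $V-c=\sigma_0^2\log(w(t,x)/w(t,0))$, the coefficients are as regular in $x$ as $w$ is, so the estimates can be iterated. They are uniform on $[r-2,r-1]$, and also up to $t=r$ when $r=T$, because $g$ is smooth.
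\end{proof}

\begin{theorem}[Existence of a mixing solution]\label{th:fbsde}
Let the assumptions of this section hold and let $\beta<0$ be arbitrary.

\smallskip\noindent
{\rm(i)} $\E_\theta\,\mathfrak d^T(s,t)\le Ce^{\beta(t-s)/2}$ for $0\le s\le t\le T$, where $C$ does not depend on $s,t,T$.

\smallskip\noindent
{\rm(ii)} For every $\theta$, including $\theta=0$, each sequence of horizons tending to infinity has a subsequence along which $\nabla V^T$ converges locally uniformly to a function $p$. For every $x$, equation \eqref{eq:fbsde} has a solution with bounded $Y_t=p(t,X_t)$ and $Z_t=\sigma_0D_xp(t,X_t)$. For every $T$, the control $v=Y$ maximizes $I_{0,T}$ among controls with the same law of $X_T$.

\smallskip\noindent
{\rm(iii)} For almost every $\theta$, the limit $p$ can be chosen so that the transition kernel $P_{s,t}$ of $X$ satisfies
\[
\sup_{x,y}\|P_{s,t}(x,\cdot)-P_{s,t}(y,\cdot)\|_{\rm var}\le C(\theta)(1+t)^3e^{\beta(t-s)/2},\qquad0\le s\le t<\infty .
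\]
\end{theorem}

\begin{proof}[\bf Proof:]
(i) Fix $s,x,y$ and put $\nu_t=P^T_{s,t}(x,\cdot)-P^T_{s,t}(y,\cdot)$. Let $k$ be an integer with $s\le k\le T-2$, and let $\varphi$ be Borel with $|\varphi|\le1$. Put
\[
\psi(t,z)=P^T_{k+t,k+2}\varphi(z),\qquad(t,z)\in[0,1]\times\T^n .
\]
The optimal drift is uniformly bounded by Lemma \ref{l:reg}. Interior H\"older estimates for the backward Kolmogorov equation therefore show that all such $\psi$ lie in one compact set $\mathcal K\subset C([0,1]\times\T^n)$, independent of $k,T,\theta,\varphi$. By the Markov property,
\[
\int\varphi\,d\nu_{k+2}=\int_0^1\int\psi(t,z)\,\nu_{k+t}(dz)\,dt .
\]
Cover $\mathcal K$ by finitely many balls of radius $\frac12e^{-\lambda}$ whose centres are finite sums $\sum_j\gamma_jh_j$. There is a constant $C_2$ with $|\gamma_j|\le C_2c_j^{3/2}$ for all these centres. Replace $\psi$ by the centre of a ball containing it and apply \eqref{eq:main2}. This gives
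\[
\mathfrak d^T(s,k+2)\le C_2R_{s,k,T}\,e^{-\lambda(k-s)/2}+\tfrac12e^{-\lambda}\,\mathfrak d^T(s,k).
\]
Thus $m_k=e^{\lambda(k-s)/2}\,\E_\theta\mathfrak d^T(s,k)$ satisfies $m_{k+2}\le C+\frac12m_k$. For the first two integers $k\ge s$ we have $m_k\le2e^\lambda$. Hence $m_k$ is uniformly bounded, and (i) follows by monotonicity of $\mathfrak d^T$.

\smallskip\noindent
(ii) Differentiating \eqref{eq:hjb} shows that $p=\nabla V^T$ solves
\begin{equation}\label{eq:p}
\partial_tp+\tfrac12\sigma_0^2\Delta p+D_xp\,(b+p)+(D_xb)^\top p+\nabla f_\theta+\lambda p=0 .
\end{equation}
By Lemma \ref{l:reg}, $\nabla V^T$ and its derivatives in $x$ are uniformly Lipschitz in $(t,x)$. They converge locally uniformly along a subsequence, and the limit $p$ solves \eqref{eq:p}. The forward equation with drift $b+p$ has a strong solution, and It\^o's formula for $p(t,X_t)$ gives \eqref{eq:fbsde}.

The limit $\overline V$ of $V^T(t,x)-V^T(t,0)$ has gradient $p$, so it solves \eqref{eq:hjb} up to a remainder $r(t)$ depending only on time. Adding a solution of $c'+\lambda c=-r$ gives an exact solution. The optimality claim now follows from \eqref{eq:verif}.

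\smallskip\noindent
(iii) For integer $T$ put
\[
S_T(\theta)=\sum_{0\le s\le t\le T}(1+t)^{-3}e^{\lambda(t-s)/2}\,\mathfrak d^T(s,t),
\]
where $s$ and $t$ are integers. By (i), $\sup_T\E_\theta S_T<\infty$. By Fatou's lemma, for almost every $\theta$ there is a sequence of horizons tending to infinity along which $S_T(\theta)$ is bounded. Apply (ii) to this sequence. The kernels $P^T_{s,t}(x,\cdot)$ converge weakly to $P_{s,t}(x,\cdot)$, and the variation norm is lower semicontinuous. This proves the estimate for integer $s,t$. Monotonicity extends it to all $s,t$.
\end{proof}

\section{Sufficient stochastic maximum principle for gradient systems}

\noindent Assume (H5), let $f=f(x)$, and let $b=-\nabla\Phi$ for a smooth periodic function $\Phi(x)$. No perturbation is made in this section. A \emph{stationary solution} is a smooth function $V$ on $\T^n$ satisfying
\begin{equation}\label{eq:stat}
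\mathcal LV+\tfrac12|\nabla V|^2+f+\lambda V=0 .
\end{equation}
It gives the solution $Y=\nabla V(X)$, $Z=\sigma_0D^2V(X)$ of \eqref{eq:fbsde}. The closed-loop generator $\mathcal L_V=\mathcal L+\nabla V\cdot\nabla$ is symmetric with respect to the probability measure $\pi_V\propto e^{2(V-\Phi)/\sigma_0^2}dx$. Put
\[
\mathcal E_V(\varphi)=\frac{\sigma_0^2}{2}\int|\nabla\varphi|^2d\pi_V .
\]
The logarithmic Sobolev constant $\rho(V)$ is the largest $\rho$ such that
\[
\rho\int\varphi^2\log\varphi^2\,d\pi_V\le2\mathcal E_V(\varphi)\qquad\text{whenever }\int\varphi^2d\pi_V=1 .
\]
Linearization at $\varphi=1$ shows that the spectral gap of $\mathcal L_V$ is at least $\rho(V)$.

\begin{theorem}[Selection of a stationary solution]\label{th:lsi}
Let the assumptions of this section hold and let $\beta<0$ be arbitrary.

\smallskip\noindent
{\rm(i)} There is a stationary solution with $\rho(V)\ge|\beta|$.

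\smallskip\noindent
{\rm(ii)} If one stationary solution has $\rho(V)>|\beta|$, then every other one has $\rho<|\beta|$.

\smallskip\noindent
{\rm(iii)} The rewards $f$ which admit a stationary solution with $\rho(V)>|\beta|$ form an open and dense subset of $C^\infty(\T^n)$.
\end{theorem}

\begin{proof}[\bf Proof:]
On the unit sphere of $L^2(\pi_0)$ consider
\[
F(w)=\mathcal E_0(w)-\sigma_0^{-2}\int fw^2d\pi_0-\frac\lambda2\int w^2\log w^2\,d\pi_0 .
\]
Its Euler--Lagrange equation is
\begin{equation}\label{eq:el}
-\mathcal Lw=\sigma_0^{-2}fw+\tfrac\lambda2\,w\log w^2+F(w)\,w .
\end{equation}
The formula $V=\sigma_0^2(\log w+F(w)/\lambda)$ is a bijection between smooth positive normalized solutions of \eqref{eq:el} and stationary solutions, and $\pi_V=w^2\pi_0$. For such $w$, integration by parts gives
\[
\mathcal E_0(\varphi w)=\mathcal E_V(\varphi)-\int\varphi^2w\,\mathcal Lw\,d\pi_0 .
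\]
If $\int\varphi^2d\pi_V=1$, substituting \eqref{eq:el} yields
\begin{equation}\label{eq:ground}
F(\varphi w)-F(w)=\mathcal E_V(\varphi)-\frac\lambda2\int\varphi^2\log\varphi^2\,d\pi_V .
\end{equation}
Thus $\rho(V)\ge\lambda$ if and only if $w$ minimizes $F$.

Rothaus' theorem \cite{rot} says that on a compact manifold, for $c>0$ and a smooth function $Q$, the functional $\int(c|\nabla\psi|^2+Q\psi^2-\psi^2\log\psi^2)\,dx$ has a smooth positive minimizer subject to $\int\psi^2dx=1$. The substitution $\psi=w\,(d\pi_0/dx)^{1/2}$ brings $2F/\lambda$ to this form. This proves (i). If $\rho(V)>\lambda$, then \eqref{eq:ground} shows that $w$ is the only positive minimizer, which proves (ii).

To prove density, let $\lambda'\in(\lambda,\lambda+1]$, and let $V'$ be given by (i) for $\lambda'$ and $f$. Then $V'$ solves \eqref{eq:stat} with the original $\lambda$ and the reward
\[
f'=f+(\lambda'-\lambda)V',
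\]
and $\rho(V')\ge\lambda'>\lambda$. It remains to bound $V'$ uniformly. By \eqref{eq:verif}, $V'$ is the value function for $\lambda'$, $f$ and the terminal reward $V'$. Subtract a constant from this terminal reward and apply Lemma \ref{l:osc}. We get $\operatorname{osc}V'\le C(1+\operatorname{osc}V')^{1/2}$, so $\operatorname{osc}V'\le C$. The equation at the extreme points of $V'$ gives $\lambda'\max V'\ge-\|f\|_\infty$ and $\lambda'\min V'\le\|f\|_\infty$. Hence $V'$ is uniformly bounded. Elliptic estimates for $e^{V'/\sigma_0^2}$ bound all its derivatives, so $f'\to f$ in $C^\infty$ as $\lambda'\downarrow\lambda$.

To prove openness, let $\rho(V)>\lambda$. The linearization $\mathcal L_V+\lambda$ of \eqref{eq:stat} is invertible, because $\lambda$ lies strictly between $0$ and the spectral gap. The implicit function theorem in H\"older spaces gives a stationary solution close to $V$ for every reward close to $f$. Its constant $\rho$ is close to $\rho(V)$, since multiplying a measure by $e^\chi$ changes this constant at most by the factor $e^{\operatorname{osc}\chi}$ \cite{hs}.
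\end{proof}

\begin{theorem}[Sufficient stochastic maximum principle]\label{th:smp}
Let $V$ be a stationary solution with $\beta>-\rho(V)$, and let $\widehat v=\nabla V(\widehat X)$ be the corresponding control from $x$. Let $v$ be a control from $x$ which is admissible on every finite interval, and assume that $\zeta_t=v_t-\nabla V(X_t)$ satisfies
\begin{equation}\label{eq:class}
\E\int_0^\infty e^{-\beta t}|\zeta_t|\,dt<\infty .
\end{equation}
Then, for every smooth terminal reward $g$,
\[
\lim_{T\to\infty}\big(I_{0,T}(v)-I_{0,T}(\widehat v)\big)=-\frac12\E\int_0^\infty e^{-\beta t}|\zeta_t|^2dt\in[-\infty,0].
\]
\end{theorem}

\begin{proof}[\bf Proof:]
Put $\varphi=g-V$ and $\rho=\rho(V)$, and let $P_t$ be the semigroup of $\mathcal L_V$. By \eqref{eq:verif}, it suffices to prove the transversality condition
\[
e^{\lambda T}\big(\E\varphi(X_T)-P_T\varphi(x)\big)\to0 .
\]
The spectral gap and parabolic smoothing give $\|\nabla P_t\varphi\|_\infty\le Ce^{-\rho t}$ for $t\ge0$. By It\^o's formula for $P_{T-t}\varphi(X_t)$,
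\[
e^{\lambda T}\big|\E\varphi(X_T)-P_T\varphi(x)\big|
=e^{\lambda T}\Big|\E\int_0^T\langle\zeta_t,\nabla P_{T-t}\varphi(X_t)\rangle dt\Big|
\le C\int_0^Te^{-(\rho-\lambda)(T-t)}e^{\lambda t}\,\E|\zeta_t|\,dt .
\]
This tends to zero by \eqref{eq:class} and dominated convergence.
\end{proof}

\begin{remark}
Condition \eqref{eq:class} admits every deviation from the feedback on a bounded time interval. Some restriction is unavoidable, in line with \cite{koop}. Indeed, let $g=0$, let $V$ be nonconstant, and let $\mathcal L_V\chi=\int Vd\pi_V-V$. Use the feedback $\nabla V-\varepsilon\nabla\chi$, and let $\pi^\varepsilon$ be its invariant measure. Invariance gives $\int Vd\pi_V-\int Vd\pi^\varepsilon=\varepsilon\int|\nabla\chi|^2d\pi^\varepsilon$. By \eqref{eq:verif},
\[
e^{-\lambda T}\big(I_{0,T}(v)-I_{0,T}(\widehat v)\big)\longrightarrow\Big(\varepsilon-\frac{\varepsilon^2}{2\lambda}\Big)\int|\nabla\chi|^2d\pi^\varepsilon ,
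\]
which is positive for $0<\varepsilon<2\lambda$.
\end{remark}

\section{Examples}

\subsection{Example 1 - Exceptional rewards}
On the circle $\R/2\pi\mathbb Z$, take $b=f=g=0$ and $\sigma=\sigma_0$. The optimal control is $v=0$ for every $\beta$, and $\E\cos X_T=e^{-\sigma_0^2(T-s)/2}\cos x$. If $|\beta|>\sigma_0^2$ and $h_1=\cos$, then \eqref{eq:main1} fails at $\theta=0$ for every finite $R$. So the exceptional null set in Theorem \ref{th:main} cannot be removed.

\subsection{Example 2 - Sharpness of the exponent}
The example is built on Smale's solenoid.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $\beta<0$ and $\varepsilon>0$. Take $n=4$, $\sigma=0$, $f=0$, $T=0$, and let $U$ be a single point. There are $\tau>0$, a smooth drift $b(t,x)$ which is periodic in $x$ and $\tau$-periodic in $t$, and a nonempty open set $\mathcal G\subset C^2(\T^4)$ with the following property. For every $g\in\mathcal G$ and all large integers $N$, there are optimal states $X,X'$ issued at time $s=-N\tau$ such that
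\[
|X_T-X'_T|\ge\tfrac12\,e^{(\beta/2-\varepsilon)(T-s)} .
\]
\end{theorem}

\begin{proof}[\bf Proof:]
\emph{The drift.} Identify $\R^4$ with $\mathbb C^2$. Let $\mathcal T_r$ be the closed $r$-neighbourhood of the circle $\gamma_0(\phi)=(e^{i\phi},0)$. For $x=(z_1,z_2)\in\mathcal T_{1/2}$ put $A(x)=\arg z_1\in\R/2\pi\mathbb Z$. This function is $\pi$-Lipschitz. We construct a diffeomorphism $G$ with
\begin{equation}\label{eq:G}
G(\mathcal T_{1/2})\subset\mathcal T_{1/3},\qquad A\circ G=2A\quad\text{on }\mathcal T_{1/2}.
\end{equation}

For $t\in[0,1]$, the curve
\[
\gamma_t(\phi)=\big((1-t)e^{i\phi}+te^{2i\phi},\ \tfrac14te^{i\phi}\big)
\]
is embedded. Let $\mathbf n_t(\phi)$ be the vector $\gamma_t'(\phi)$ with its second complex component multiplied by $1-t$. Then $\langle\mathbf n_t,\gamma'_t\rangle>0$, so the real hyperplane $\Pi_t(\phi)=\mathbf n_t(\phi)^\perp$ is transversal to $\gamma_t$. Moreover,
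\[
\Pi_0(\phi)=\R e^{i\phi}\times\mathbb C,\qquad\Pi_1(\phi)=\R e^{2i\phi}\times\mathbb C .
\]
Parallel transport in $t$ gives smooth isometries $B_t(\phi):\Pi_0(\phi)\to\Pi_t(\phi)$ with $B_0=\mathrm{Id}$. For small $\delta_0>0$, the maps
\[
\gamma_0(\phi)+\xi\ \longmapsto\ \gamma_t(\phi)+\delta_0B_t(\phi)\xi,\qquad\xi\in\Pi_0(\phi),\ |\xi|\le\tfrac12,
\]
are embeddings of $\mathcal T_{1/2}$. The one with $t=0$ is isotopic to the inclusion, and the one with $t=1$ satisfies \eqref{eq:G}. By the isotopy extension theorem \cite[Chapter 8]{hirsch}, the latter is the restriction of the time-one map $G$ of a smooth, compactly supported, time dependent vector field. We may assume that this field vanishes for $t$ near $0$ and $1$.

Put $\tau=(\log2)/(\lambda/2+\varepsilon)$, so that $\omega:=e^{\lambda\tau/2}<2$. Reverse and rescale time, and extend the field periodically in $t$ and, with a large period, in $x$. We obtain $b$ such that solutions of $\dot x=b(t,x)$ in the tube satisfy $x(-(k+1)\tau)=G(x(-k\tau))$ for integers $k$.

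\smallskip\noindent
\emph{The rewards.} Let $\mathcal G$ consist of all $g$ which attain their maximum only in the interior of $\mathcal T_{1/3}$ and satisfy $\|D^2g\|_\infty<\epsilon_0^2$. This set is open and nonempty. The small number $\epsilon_0$ is chosen below; the constants $C$ do not depend on it, on $g$ or on $N$.

Let $y$ be a maximum point of $g$. Let $y'$ be obtained by rotating its first component through the angle $\pi2^{-N}$. Then $|y-y'|\le5\cdot2^{-N}$, and hence $g(y)-g(y')\le13\epsilon_0^24^{-N}$.

From the point $G^N(y)$ at time $-N\tau$, the control $v=0$ is optimal and gives $X_0=y$. From $G^N(y')$, the control $v=0$ leads to $y'$. Let $v$ be an optimal control from $G^N(y')$, with state $X'$. A deterministic one exists by the direct method, and randomization cannot improve on it. Then
\begin{equation}\label{eq:loss}
\frac12\int_{-N\tau}^0e^{\lambda t}|v_t|^2dt+g(y)-g(X'_0)\le13\epsilon_0^24^{-N}.
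\end{equation}
In particular, $X'_0\in\mathcal T_{1/3}$ for large $N$.

\smallskip\noindent
\emph{The lower bound.} Put $x_k=X'_{-k\tau}$. Gronwall's lemma, the Cauchy--Schwarz inequality and \eqref{eq:loss} give, for $0\le k<N$,
\[
|x_{k+1}-G(x_k)|\le C\int_{-(k+1)\tau}^{-k\tau}|v_t|\,dt\le C\epsilon_02^{-N}\omega^k\le C\epsilon_0 .
\]
For small $\epsilon_0$, induction and \eqref{eq:G} show that all $x_k$ lie in $\mathcal T_{1/2}$. Summing the errors in the angle, and decreasing $\epsilon_0$ if necessary, we obtain
\[
\operatorname{dist}\big(A(x_N),2^NA(x_0)\big)\le C\epsilon_0\sum_{k=0}^{N-1}2^{N-1-k}\,2^{-N}\omega^k\le\frac{C\epsilon_0}{2-\omega}\le\frac\pi2 .
\]
But $A(x_N)=2^NA(y)+\pi$. Therefore $\operatorname{dist}(A(x_0),A(y))\ge\pi2^{-N-1}$, and so $|X'_0-X_0|\ge2^{-N-1}$. Finally, $2^{-N}=e^{(\beta/2-\varepsilon)N\tau}$.
\end{proof}

\noindent Suppose that the $h_j$ include the basic sine and cosine of each coordinate, and that $\sum_jc_j\|h_j\|_{C^2}<\infty$. If $g\in\mathcal G$ and $\eta$ is small, then $g_\theta\in\mathcal G$ for \emph{every} $\theta$. Since $\varepsilon$ is arbitrary, the exponent $\beta/2$ in Theorem \ref{th:main}(i) cannot be replaced by any smaller number. We do not prove sharpness within the smaller class (H5).

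\section{Controlled stochastic logistic equation}

\noindent We add to the logistic model of \cite[Section 6.1]{mv} a per capita harvesting or stocking rate $v$, and we let the volatility depend on the control:
\begin{equation}\label{eq:logistic}
dN_t=\big(aN_t(1-b_0N_t)+\gamma u_t+v_tN_t\big)dt+\sigma(u_t)N_t\,dW_t,\qquad N_0>0 .
\end{equation}
Here $a,b_0,\gamma>0$, $u_t\in[u_1,u_2]$ with $u_1>0$, and $\sigma$ is a bounded Borel function. The functional is \eqref{eq:I} with bounded Borel rewards $f(N,u)$ and $g(N)$. The unbounded state cost $cN^2$ of \cite{mv} is not covered.

\begin{corollary}
Let $\beta<0$, and let $h$ be a bounded Borel function on $(0,\infty)$. For Lebesgue almost every $\vartheta\in\R$ there are numbers $m_\vartheta$ and $C_\vartheta$ such that, for the terminal reward $g+\vartheta h$,
\[
|\E h(N_T)-m_\vartheta|\le C_\vartheta\,e^{\beta T/2}
\]
for every horizon $T\ge1$, every initial population and every nearly optimal control.
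\end{corollary}

\begin{proof}[\bf Proof:]
In the variable $X=\log N$, equation \eqref{eq:logistic} has the form \eqref{eq:sde} with
\[
b(x,u)=a-\tfrac12\sigma(u)^2-ab_0e^x+\gamma ue^{-x}.
\]
Hypotheses (H1) and (H3) are clear. With $m=\min\{ab_0,\gamma u_1\}$ we have
\[
(x-y)\big(b(x,u)-b(y,u)\big)\le-2m(x-y)(\sinh x-\sinh y)\le-\frac m{12}|x-y|^4 .
\]
So (H2) and (H4)(b) hold. We may assume $|h|\le1$. For each integer $k$, apply Theorem \ref{th:main}(i) with the single function $h_1=h$, with $c_1=\eta=1$, and with $g+kh$ in place of $g$. The coefficients are autonomous, so letting $s'\to-\infty$ in \eqref{eq:main1} gives the claim.
\end{proof}

\end{document}
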